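# A List of Modes Is Worth Two Derivatives, With Applications to Multi-Domain Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samplers for a multimodal posterior distribution often find the modes first and estimate the masses of their domains of attraction afterwards. We ask how much work remains when the first stage has been done perfectly. Let the target be proportional to $\exp(-nV)$ in a fixed dimension $m$, where $V$ has $r\ge 2$ bounded derivatives. Without the modes, about $n^{m/r}$ evaluations are known to be needed. We prove that, given the locations and heights of all the modes, the number is $n^{m/(r+2)}$. More generally, the minimax error of a domain-based representation after $s\le n^{m/r}$ evaluations is $\min\{1,(n^m/s^{r+2})^{1/4}\}$. Both statements hold up to factors $n^{o(1)}$, with no assumption on the shapes of the modes. The rate is attained by an exact sampler, whose analysis rests on a new lower bound for the volume of a sublevel set of a smooth function. Even when there are only two modes, the list is worth at most $2+2/(m-1)$ derivatives.

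## 1 Introduction

A posterior distribution with several modes is described more faithfully mode by mode than by its mean. Zhou (2011) made this idea precise by dividing the sample space into the domains of attraction of the modes and reporting the mass and the conditional expectations of each domain. He called this summary a domain-based representation (DR). His multi-domain (MD) sampler constructs it in two stages. A burn-in algorithm records the modes and their heights, and a main algorithm uses this list to sample the domains. The method is intended for arbitrary targets, including those for which a quadratic approximation at each mode fails.

This design raises a question. Suppose that the burn-in algorithm returns every mode. How much easier has the problem become? A list of modes says where the density is high, but the mass of a domain also depends on its width, possibly far from its mode. Grenioux et al. (2025) stress that estimating mode weights remains difficult in practice when the modes are known.

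We study targets $p\propto \exp(-nV)$, where $n$ plays the role of the sample size and $V$ is a function of $m$ variables with $r$ bounded derivatives. Holzmüller and Bach (2025) treated this class without a list, on the cube and for integer $r$. With $s$ deterministic evaluations, the minimax error is of order $ns^{-r/m}$ for the log normalizing constant and $\min\{1,ns^{-r/m}\}$ for sampling in total variation. Randomization moves the threshold $s\approx n^{m/r}$ by at most a logarithmic factor, because a well of radius $(C\log n/n)^{1/r}$ can hold nearly all the mass and can be anywhere. He and Zhang (2025) gave related bounds for $r=2$ in growing dimension.

A list of modes excludes such hidden wells. We show that it lowers the threshold to $n^{m/(r+2)}$, as if $V$ had two more derivatives. For a Lipschitz gradient the cost falls to its square root, from $n^{m/2}$ to $n^{m/4}$. For $r>2$ the gain depends on a geometric fact that may be of independent interest: the more separated near-minimizers a smooth function has, the wider it must be, on average, around each of them.

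Section 2 states the main results. Section 3 develops a sampler that attains the optimal rate, and Section 4 proves the lower bounds. Related work and open problems are discussed in Section 5. The geometric inequality is proved in the Appendix.

## 2 The cost of a domain-based representation

Fix an integer $m\ge1$ and a real $r\ge2$, and put $\bar r=\lceil r\rceil-1$. To avoid boundary effects we work on the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. Distances are in the maximum norm $|\cdot|$ unless stated otherwise. The letters $c,C$ denote positive constants that depend only on $m$ and $r$, and $\asymp$ denotes equality up to such constants.

**Definition 1.** The class $\mathcal V_r$ consists of the $C^\infty$ functions $V$ on $\mathbb T^m$ with finitely many local minima, whose partial derivatives of orders $1,\dots,\bar r$ are bounded by 1, and whose partial derivatives of order $\bar r$ are Hölder continuous with exponent $r-\bar r$ and constant 1.

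For $V\in\mathcal V_r$ and $n\ge2$, let $p=e^{-nV}/Z$ with $Z=\int e^{-nV}$. The modes $\nu_1,\dots,\nu_K$ of $p$ are the local minima of $V$. As in Zhou (2011), let $I(x)=k$ if the solution of $\dot x=-\nabla V(x)$ started at $x$ converges to $\nu_k$, and let $I(x)=0$ if it converges to no mode. The domains of attraction are $D_k=\{I=k\}$. The DR of a function $g$ consists of the numbers
$$\lambda_k=P(X\in D_k),\qquad \mu_{g,k}=E[g(X)\mid X\in D_k],\qquad X\sim p .$$

**Definition 2.** An algorithm receives $n$ and the *list* $\{(\nu_k,V(\nu_k))\}_{k=1}^K$ at no cost. A *call* at $x$ returns $V(x)$, all derivatives of $V$ at $x$, and $I(x)$. Calls may be adaptive and random. The minimax error $R(n,s)$ is the infimum, over algorithms making at most $s$ calls, of the worst root mean squared error in estimating $\lambda_k\mu_{g,k}$. The worst case is taken over $V\in\mathcal V_r$, $k$, and given measurable functions $g$ with $|g|\le1$.

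Taking $g=1$ gives the masses $\lambda_k$. One iteration of the main algorithm of the MD sampler, including its gradient search, counts as one call.

**Theorem 1.** *Let $\mathcal E(n,s)=(n^m/s^{r+2})^{1/4}$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for $n\ge2$ and $1\le s\le n^{m/r}$,*
$$c\min\{1,\mathcal E(n,s)\}\ \le\ R(n,s)\ \le\ C_\epsilon\, n^{\epsilon}\,\mathcal E(n,s).$$
*For $r=2$ one may take $\epsilon=0$. The lower bound holds already for estimating a single mass $\lambda_1$.*

Thus no algorithm is accurate before $s$ reaches $n^{m/(r+2)}$. After that the error falls as $s^{-(r+2)/4}$, faster than the usual Monte Carlo rate.

The lower bound uses targets with many modes. The next result shows that most of the difficulty persists with two.

**Theorem 2.** *Let $m\ge2$ and let $n$ be large. An algorithm that estimates $\lambda_1$ with root mean squared error at most $c$, for every $V\in\mathcal V_r$ with exactly two modes, needs at least*
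$$c\,\max\Big\{n^{m/(r+2+\frac{2}{m-1})},\ (n/\log n)^{m/(2r)}\Big\}$$
*calls. This remains true if all derivatives of $V$ at both modes are supplied.*

For $r=2$, this matches the upper bound $n^{m/4}$ up to a logarithmic factor.

## 3 The flooding sampler

### 3.1 The main algorithm

Let $h=1/\lceil n^{1/r}\rceil$, so that $2^{-r}\le nh^r\le1$. Divide the torus into closed cubic cells of side $h$, and call two cells adjacent if they intersect. To *open* a cell $G$ is to evaluate $V$ at a fixed pattern of interpolation nodes in $G$. By Taylor's theorem, a bounded number of nodes yields a polynomial $F_G$ with
$$F_G\le nV\le F_G+c_0\quad\text{on }G,\tag{1}$$
where $c_0$ depends only on $m$ and $r$.

**Algorithm 1** (The flooding sampler). Input an integer $s\le n^{m/r}$. Give each cell $G$ the key $\min\{nV(\nu_k):\nu_k\in G\}$, or $+\infty$ if it contains no mode.

1. Repeat $s$ times: choose an unopened cell $G$ with the smallest key, record this key, and open $G$. For each unopened cell adjacent to $G$, replace its key by $\min_G F_G$ if that is smaller.
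2. Let $\tau$ be the largest recorded key. Set $q=e^{-F_G}$ on each opened cell $G$, and $q=e^{-\tau}$ elsewhere.
3. Draw $s$ independent points from the density proportional to $q$. Accept a point $x$ with probability $e^{-nV(x)}/q(x)$.

The algorithm makes at most $Cs$ calls and uses only values of $V$. The list is what certifies that $q$ dominates the target on the cells that were never examined.

**Lemma 3.** *(a) On every unopened cell, $nV\ge\tau$. (b) The set $\{nV\le\tau+c_0\}$ contains at least $s/7^m$ points at mutual distance at least $h$.*

*Proof.* (a) Let $x$ lie in a cell that is never opened, and let $u>nV(x)$. The component $O$ of the open set $\{nV<u\}$ that contains $x$ also contains a mode. The cells meeting $O$ are connected under adjacency.

Consider the moment before any repetition of step 1. If a cell containing this mode is unopened, its key is below $u$. Otherwise some opened cell $G$ meeting $O$ has an unopened neighbor, whose key is at most $\min_GF_G<u$. Hence every recorded key is below $u$. Now let $u\downarrow nV(x)$.

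(b) The recorded key of an opened cell comes from a mode in that cell or from an adjacent cell. By (1), the center of the cell is within $2h$ of $\{nV\le\tau+c_0\}$. It is therefore within $3h$ of a maximal $h$-separated subset of this set. Each point is within $3h$ of at most $7^m$ centers. ∎

By (a), the accepted points are exact independent draws from $p$. The acceptance probability $\alpha=Z/\int q$ satisfies
$$1/\alpha\le e^{c_0}+e^{-\tau}/Z .\tag{2}$$

### 3.2 The acceptance rate

It remains to turn part (b) into a lower bound on $Z$. This is the main step of the article.

**Theorem 4** (Volume inequality). *Let $V\in\mathcal V_r$ with $\min V=0$, let $0<h\le1/2$, and let $0\le a\le h^r\log^2(1/h)$. If $\{V\le a\}$ contains $s$ points at mutual distance at least $h$, then for every $\epsilon>0$,*
$$\operatorname{vol}\{V\le a+h^r\}\ \ge\ c_\epsilon\, h^{\epsilon}\,(sh^m)^{r/2}.\tag{3}$$
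*The constant depends only on $m,r,\epsilon$. For $r=2$ one may take $\epsilon=0$.*

A bound on the Hessian gives a volume of order $h^{rm/2}$ near each point, and hence $sh^{rm/2}$ in total. Inequality (3) improves this by essentially the factor $s^{r/2-1}$. Apart from $h^\epsilon$, it is attained by two quite different families:

- $V=c\sum_{i\le j}\sin^2(\pi x_i)$, whose zeros form a submanifold of codimension $j$;
- $V=c\delta^r\sum_{i\le m}\sin^2(\pi x_i/\delta)$, with $\delta\ge h$ and $1/\delta$ an integer, whose zeros are isolated.

(The proof does not use finiteness of the set of minima.)

**Lemma 5.** *In Algorithm 1, $\alpha\ge c_\epsilon n^{-\epsilon}s^{r/2}n^{-m/2}$, with $\epsilon=0$ allowed if $r=2$.*

*Proof.* Subtract a constant so that $\min V=0$. Then $\tau\ge-c_0$, and $Z\ge cn^{-m}$ because $V$ is Lipschitz. If $n$ is bounded or $\tau\ge m\log n$, then (2) gives $\alpha\ge c$, which suffices since $s\le n^{m/r}$.

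Otherwise $a=(\tau+c_0)/n$ is at most $h^r\log^2(1/h)$. Lemma 3(b) and Theorem 4 give
$$Z\ge e^{-\tau-c_0-1}\operatorname{vol}\{V\le a+h^r\}\ge c_\epsilon e^{-\tau}n^{-\epsilon}s^{r/2}n^{-m/2}.$$
Substitute this in (2). ∎

### 3.3 Statistical estimation

The number $T$ of accepted points is binomial with parameters $s$ and $\alpha$. Estimate $\lambda_k\mu_{g,k}$ by the average of $g(x)\mathbf 1(I(x)=k)$ over these points, and by 0 if $T=0$. The mean squared error is at most
$$E\frac1{\max(T,1)}\le E\frac2{T+1}\le\frac2{s\alpha}\le C_\epsilon n^{\epsilon}\,\mathcal E(n,s)^2 .$$
Running the algorithm with a constant fraction of the budget in place of $s$ proves the upper bound in Theorem 1. For bounded budgets it follows from $R\le1$.

**Remark 1.** The same run estimates $\mu_{g,k}$ with mean squared error at most $2/(s\alpha\lambda_k)$. It also gives the unbiased estimator $(T/s)\int q$ of $Z$, with relative variance at most $1/(s\alpha)$. Gradient searches are needed only to label accepted points. The saving over $n^{m/r}$ for sampling and for estimating $Z$ is therefore due to the list alone.

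**Remark 2.** The MD sampler records only the highest modes. It is enough here to list those with $nV(\nu_k)<\tau^*$, where $\tau^*=n\min V+m\log n$. The proof of Lemma 3(a) then gives $nV\ge\min(\tau,\tau^*)$ on unopened cells. Using this level in $q$ adds only a constant to the right side of (2).

## 4 Two hard examples

In both examples we widen the target in a few unknown places, without changing its modes or its domains.

### 4.1 Common ingredients

The first lemma is a version of the usual average-case argument for randomized quadrature (Novak 1988). For $\xi\in\{0,1\}^Q$, write $N(\xi)=\sum_i\xi_i$.

**Lemma 6.** *Let $Q\ge2$. Suppose that $V_\xi\in\mathcal V_r$, $\xi\in\{0,1\}^Q$, all have the same list, and that for each $x$ the answer to a call at $x$ depends on at most one coordinate of $\xi$. Suppose that, for positive numbers $Z_0,Z_1,b$,*
$$\Big|\lambda_1(V_\xi)-\frac{Z_1}{Z_0+bN(\xi)}\Big|\le\iota,\qquad Z_1\asymp Z_0,\qquad u:=Z_0/b\le CQ .$$
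*Then every estimator of $\lambda_1$ based on at most $Q/2$ calls has root mean squared error at least $c\min\{1,u^{-1/2}\}-\iota$ for some $\xi$.*

*Proof.* By the triangle inequality, it suffices to bound the error in estimating the displayed ratio. Put $\bar u=\max(u,1)$, and let the $\xi_i$ be independent Bernoulli variables with mean $\pi=\min(1/2,\bar u/Q)$. Then $c\bar u\le Q\pi\le\bar u$.

We may allow the algorithm to read exactly $\lfloor Q/2\rfloor$ distinct coordinates of its choice. Their sum $S$ is binomial. The sum $W$ of the others is binomial with parameters $\lceil Q/2\rceil$ and $\pi$, and is independent of everything the algorithm sees. If $W'$ is an independent copy of $W$, the Bayes mean squared error is at least $E\Delta^2/2$, where
$$\Delta=\frac{Z_1}{Z_0}\cdot\frac{u\,(W'-W)}{(u+S+W)(u+S+W')} .$$

Let $u_0$ be a large constant. If $u\ge u_0$, the central limit theorem gives $|W-W'|\ge c\sqrt u$ with probability at least $1/2$. Markov's inequality gives $S+W+W'\le8u$ with probability at least $3/4$. So $|\Delta|\ge cu^{-1/2}$ with probability at least $1/4$.

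If $u<u_0$, the event $\{S=W=0,\ W'=1\}$ has probability at least $c$, and $\Delta\ge c$ on it. ∎

The second lemma removes the unwanted local minima that flat regions would create. Let $\Sigma$ be a finite set or a smooth embedded closed curve. Let $\Omega$ be a closed embedded tube around $\Sigma$; for a finite set, this is a union of disjoint Euclidean balls whose radii may differ. Let $\Omega'$ be the concentric tube with three quarters of the radius. For $x\in\Omega$, let $t(x)$ be the nearest point of $\Sigma$ and $d(x)$ the Euclidean distance to it. Write $\partial_d$ for the outward derivative along normal rays.

**Lemma 7.** *For every smooth $\psi_0$ on $\Sigma$ there is a smooth $\psi$ on $\mathbb T^m$, equal to $\psi_0(t)+d^2$ on $\Omega'$, with the following property. Suppose that $U$ is smooth, vanishes on $\Sigma$, satisfies $\partial_dU\ge0$, and is constant outside $\Omega'$. Then for every $\zeta>0$, the function $V=U+\zeta\psi$ has $\partial_dV>0$ on $\Omega\setminus\Sigma$, and its local minima are exactly those of $\psi_0$ on $\Sigma$.*

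*Proof.* Solve $\nabla^2 v=-1$ outside $\Omega$ with $v=0$ on $\partial\Omega$, where $\nabla^2$ is the Laplacian. Extend $v$ smoothly into $\Omega$. By Hopf's lemma, $\partial_dv>0$ on a collar of $\partial\Omega$ in $\Omega\setminus\Omega'$. Add a constant to $v$ so that $v>\psi_0(t)+d^2$ on the collar.

Put $\psi=(1-\varphi)(\psi_0(t)+d^2)+\varphi v$, where $\varphi$ is a smooth function of $d$ that increases from 0 to 1 within the collar. Then $\partial_d\psi>0$ on $\Omega\setminus\Sigma$, so $V$ has no critical point there. Outside $\Omega$ its Laplacian is negative, which excludes local minima. Finally, $V\ge\zeta\psi_0(t)$ on $\Omega'$, with equality on $\Sigma$. ∎

Fix smooth nondecreasing functions $\chi_2\le\chi_1$ on $[0,\infty)$, both equal to 1 on $[1,\infty)$, with $\chi_1(z)=z^2$ and $\chi_2(z)=0$ for $z\le1/2$. They are the profiles of a narrow well and a wide well.

In each example we define functions $U_\xi$ whose derivatives of order $j\le\bar r+1$ are bounded by $C\gamma\rho^{r-j}$, for some $\rho\le1$. Interpolating between orders $\bar r$ and $\bar r+1$ bounds the Hölder constant by $C\gamma$. For a small fixed $\gamma$ and all sufficiently small $\zeta$, the functions $V_\xi=U_\xi+\zeta\psi$ thus satisfy the bounds of Definition 1.

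In each example $D_1$ will not depend on $\xi$, and $U_\xi=U_0$ on $D_1$. We take
$$Z_0=\int e^{-nU_0},\qquad Z_1=\int_{D_1}e^{-nU_0}.$$
If $\int e^{-nU_\xi}=Z_0+bN(\xi)$, the error $\iota$ in Lemma 6 tends to 0 with $\zeta$ and may be ignored.

### 4.2 Many wells

We prove the lower bound in Theorem 1. Let
$$Q=2\big\lceil\max(s,n^{m/(r+2)})\big\rceil,\qquad \rho=c_2Q^{-1/m},\qquad A=n\rho^r,\qquad \rho'=\max(\rho,c_3A^{-1/2}).$$
Since $n^{m/(r+2)}\le Q\le4n^{m/r}$, we have $A\ge c$ and $\rho'\asymp A^{-1/2}$. Choose $c_2$, and then $c_3$, so small that the torus contains one Euclidean ball of radius $2\rho'$ and $Q$ balls of radius $2\rho$, all disjoint. Let $\Omega$ be their union, $\Sigma$ the set of centers, and $\psi_0=0$. Define
$$U_\xi=\gamma\rho^r\times\begin{cases}\chi_2(d/\rho')&\text{on the ball of radius }2\rho',\\ \chi_{1+\xi_i}(d/\rho)&\text{on the $i$th ball of radius }2\rho,\\ 1&\text{elsewhere.}\end{cases}$$

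By Lemma 7, the modes are the centers, and $V_\xi=0$ at each of them. Let $\nu_1$ be the center of the first ball. A trajectory does not depend on $\xi$ until it enters a ball, and it then converges to the center of that ball. Hence $I$ does not depend on $\xi$, and a call reveals at most one coordinate.

Changing a coordinate from 0 to 1 adds to $\int e^{-nU_\xi}$ the amount
$$b=\rho^m\int_{\mathbb R^m}\big(e^{-\gamma A\chi_2(\|z\|_2)}-e^{-\gamma A\chi_1(\|z\|_2)}\big)\,dz\asymp\rho^m\asymp 1/Q .$$
Since $\chi_1(z)\asymp\min(z^2,1)$,
$$c\rho'^{\,m}\le Z_1\le Z_0\le C\rho'^{\,m}+CQ\rho^mA^{-m/2}+e^{-\gamma A}.$$
So $Z_1\asymp Z_0\asymp A^{-m/2}$. It follows that $u\le CQ$ and
$$u\asymp QA^{-m/2}\asymp Q^{1+r/2}n^{-m/2}=\mathcal E(n,Q)^{-2}.$$
As $s\le Q/2$ and $\mathcal E(n,Q)\asymp\min\{1,\mathcal E(n,s)\}$, Lemma 6 completes the proof of Theorem 1. ∎

### 4.3 One long ridge

We now prove Theorem 2. Let $\rho\le\delta\le c$, and suppose that $A=n\rho^r\ge1$.

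Take a Hamiltonian cycle in a cubic grid of spacing $100\delta$, with an even number, of order $1/\delta$, of vertices per side. Round its corners with one fixed smooth shape scaled by $\delta$. This gives a closed curve $\Sigma$ of length $\Lambda\asymp\delta^{1-m}$ with an embedded tube of radius $3\delta$. Let $\Omega=\{d\le2\delta\}$, and identify $t$ with arc length modulo $\Lambda$. By scaling, the derivatives of order $j\ge1$ of $t$ and of $d^2$ on $\Omega$ are $O(\delta^{1-j})$ and $O(\delta^{2-j})$, respectively.

Let $\psi_0(t)=-\cos(4\pi t/\Lambda)$, with minima $\nu_1$ at $t=0$ and $\nu_2$ at $t=\Lambda/2$. Let $J_k$ be the closed arc of length $2\Lambda/5$ centered at $\nu_k$. Choose $Q\asymp\Lambda/\rho$ disjoint closed arcs of length $\rho$ in the interior of $J_2\setminus\{\nu_2\}$. On the $i$th arc place a copy $\beta_i$ of a fixed smooth bump, scaled by $\rho$, which takes values in $[0,1]$ and equals 1 on the middle half. With $\beta_\xi=\sum_i\xi_i\beta_i$, set
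$$U_\xi=\gamma\rho^r\big[(1-\beta_\xi(t))\,\chi_1(d/\rho)+\beta_\xi(t)\,\chi_2(d/\delta)\big]$$
on $\Omega$, and $U_\xi=\gamma\rho^r$ elsewhere. The required derivative bounds follow from those on $t$ and $d^2$, together with $\|\nabla d^2\|_2=2d$. By Lemma 7 the only modes are $\nu_1$ and $\nu_2$. Near them, $V_\xi$ does not depend on $\xi$.

*The domains.* Consider $\Omega_k=\{d\le\delta,\ t\in J_k\}$. There $V_\xi$ is a function of $(t,d)$, and $\nabla t\perp\nabla d$. Along the flow, therefore,
$$\dot d=-\partial_dV_\xi,\qquad \dot t=-\|\nabla t\|_2^2\,\partial_tV_\xi .$$
The first is negative off $\Sigma$. At the ends of $J_k$ we have $\partial_tV_\xi=\zeta\psi_0'$, so the flow points inward there as well. Thus $\Omega_k$ is compact and forward invariant, and its only critical point is $\nu_k$. Hence $\Omega_k\subset D_k$. The functions $V_\xi$ differ only in $\Omega_2$, so $I$ does not depend on $\xi$, and a call reveals at most one coordinate.

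*The masses.* The volume element of a tube is $1$ plus a term linear in the normal vector. That term integrates to zero against a function of $(t,d)$ (Hotelling 1939). Every bump therefore adds the same mass $b$. We have $U_\xi\le U_0$ everywhere, and the region where $\beta_i=1$ and $\delta/4\le d\le\delta/2$ gives
$$b\ge c\rho\delta^{m-1}\ge c/Q.$$
With $w=\rho A^{-1/2}$, the width of the unperturbed ridge,
$$c\Lambda w^{m-1}\le Z_1\le Z_0\le C\Lambda w^{m-1}+e^{-\gamma A}.$$
Since $w\ge n^{-1/2}$, the last term is negligible when $\gamma A\ge m\log n$. In that case $Z_1\asymp Z_0$ and
$$u\le CQ^2\rho^mA^{-(m-1)/2}.$$

For large $n$, each of the following choices gives $\gamma A\ge m\log n$ and $u\le C$.

- Take $\rho=\delta=n^{-1/(r+2m/(m-1))}$. Then $A^{(m-1)/2}=\rho^{-m}$ and $Q\asymp\rho^{-m}=n^{m/(r+2+2/(m-1))}$.
- Take $\rho$ with $\gamma A=m\log n$, and $\delta=c\rho^{(m-2)/(2m-2)}$. Then $Q\asymp\rho^{-m/2}\asymp(n/\log n)^{m/(2r)}$.

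By Lemma 6, in both cases $Q/2$ calls leave an error of at least $c$. ∎

## 5 Discussion

In the worst case over smooth targets, the second stage of multi-domain sampling is polynomially cheaper than the whole problem, but its exponent still grows linearly with the dimension. The lower bounds apply to every method that starts from the list, including the main algorithm of the MD sampler.

Several later samplers also build on known modes, among them those of Pompe et al. (2020) and Tawn et al. (2021). Egéa et al. (2026) analyze Gaussian mixtures built from the Hessians at the modes. Lee and Santana-Gijzen (2025) prove polynomial bounds from warm starts. They assume a mixture whose components, when tilted toward their starting points, satisfy Poincaré inequalities and retain a share of the mass. Theorem 2 shows that a cost whose exponent is independent of the dimension requires some such assumption beyond smoothness and knowledge of the modes.

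The ingredients of Algorithm 1 are classical. Exploring a landscape upward from its minima is the lid method (Sibani et al. 1999). Piecewise envelopes are standard in adaptive rejection sampling (Achddou et al. 2019). Balancing enumeration against uniform sampling gives square-root bounds for local search (Aldous 1983) and for the size of a subtree (Stockmeyer 1985), and our case $r=2$ is a weighted, continuous form of that balance. For $r>2$, cells at the same height can have very different masses, and Theorem 4 is needed. Its proof follows Yomdin's strategy of applying tame geometry to Taylor polynomials (Yomdin and Comte 2004). To our knowledge, the inequality and the exponent $m/(r+2)$ are new.

We have counted calls only, and our constants depend on the dimension in an unspecified way. We do not know whether $h^\epsilon$ can be removed from (3). For two modes and $r>2$, our bounds place the value of the list between $2$ and $\min\{r,2+2/(m-1)\}$ derivatives, and the exact value remains open.

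## Appendix: Proof of the volume inequality

For $r=2$, we have $V(y+v)\le V(y)+h^2$ whenever $|v|\le ch$ and $\nabla V(y)\cdot v\le0$. The $s$ points give $s$ disjoint half balls, which proves (3).

From now on let $r>2$ and $\theta=r/2-1$. The idea is to pair each scale above $h$ with a scale below $h$. If the near-minimizers spread in $j$ directions at the coarse scale, we show that the sublevel set spreads in $j$ directions at the paired fine scale.

**Definable sets.** "Definable" refers to the structure $\mathbb R_{\mathrm{an},\exp}$, which contains the semialgebraic sets and is o-minimal (van den Dries and Miller 1994). We use the following published facts.

- **(F1)** The volume of the members of a semialgebraic family of bounded sets is a polynomial in globally subanalytic functions of the parameters and their logarithms (Comte et al. 2000). In particular, it is definable.
- **(F2)** The members of a definable family have a uniformly bounded number of connected components (van den Dries 1998, Chapter 3).
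- **(F3)** Definable maps do not increase dimension, and a definable subset of $\mathbb R^i$ of dimension less than $i$ has measure zero (ibid., Chapter 4).
- **(F4)** A coordinate projection of a definable set has a definable section, which can be chosen definably in any parameters (ibid., Chapter 6).

For $E\subset\mathbb R^D$ and a set $J$ of coordinates, let $E_J$ be the projection of $E$ on those coordinates. Let $\operatorname{vol}(E_J)$ be its $|J|$-dimensional volume, with $\operatorname{vol}(E_\emptyset)=1$. The next lemma is a coordinate form of Vitushkin's entropy bound (see Yomdin and Comte 2004).

**Lemma 8.** *Let $E\subset\mathbb R^D$ be a bounded member of a definable family. The number of closed boxes of a grid with sides $\omega_1,\dots,\omega_D$ that meet $E$ is at most*
$$C'\sum_J\frac{\operatorname{vol}(E_J)}{\prod_{j\in J}\omega_j},$$
*where $C'$ depends only on the family.*

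*Proof.* Translating the grid changes the count by a factor of at most $3^D$, so we may average over a uniform translate.

If a box meets $E$, take a face $F$ of least dimension that meets $E$, allowing the box itself. Then $E$ misses the relative boundary of $F$. Hence the relative interior of $F$ contains a whole component of the intersection of $E$ with the flat spanned by $F$. For a given flat, each component is charged to at most $2^D$ boxes, and (F2) bounds the number of components.

It remains to count flats. The expected number of grid flats that fix the coordinates in $J$ and meet $E$ is $\operatorname{vol}(E_J)/\prod_{j\in J}\omega_j$. ∎

**Scales.** Fix an integer $L>m(m+r)/\epsilon$. Constants may now depend on $L$. We may assume that $h$ is small, because the left side of (3) is always at least $ch^{rm}$, while $sh^m\le1$. For $0\le k\le L$, put
$$M=\lceil(4/h)^{1/L}\rceil,\qquad \sigma_k=M^{-k},\qquad \eta=\sigma_L^r/M,$$
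$$\ell_k=M^{-(m+r)}\sigma_L^{r/2}\sigma_k^{-\theta},\qquad \kappa=4h^{r-1}\log^2(1/h).$$
Then $ch\le\sigma_L\le h/4$, $\ell_{k+1}=M^\theta\ell_k$ and $\ell_L=M^{-(m+r)}\sigma_L$. Direct substitution shows that, as $h\to0$,
$$\kappa\ell_L,\qquad \ell_L^{\,r},\qquad \ell_0^2,\qquad M^m\ell_{k+1}^2\sigma_k^{r-2}\qquad\text{are all } o(\eta).\tag{4}$$
For small $h$ we also have $M^\theta\ge2$ and $(L+2)\eta\le h^r$.

**Approximate minima.** Regard $V$ as a periodic function on $\mathbb R^m$. Following Ekeland (1974), replace each of the $s$ given points $y_0$ by a minimizer $y$ of $V(x)+\kappa|x-y_0|$. Then $|y-y_0|\le a/\kappa\le h/4$, $V(y)\le a$, and
$$V(x)\ge V(y)-\kappa|x-y|\quad\text{for all }x.\tag{5}$$
Let $Y\subset[0,1)^m$ be the set of new points, reduced modulo $\mathbb Z^m$. They are $h/2$-separated on the torus.

A *cube of level $k$* is a half-open cube of the grid of side $\sigma_k$ in $[0,1)^m$. Each cube of level $L$ contains at most one point of $Y$.

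**Jets.** Let $B(y,\ell)$ be the closed ball in the maximum norm. A *jet* is a pair $(y,P)$, where $P$ is a polynomial of degree at most $\bar r$ with $P(y)=0$. Call it *admissible* if $P\ge-\eta/2$ on $B(y,\ell_L)$. Define
$$\Phi_k(y,P)=\operatorname{vol}\{x\in B(y,\ell_k):P(x)\le(k+1)\eta\},$$
which is nondecreasing in $k$.

For $y\in Y$, let $P_y$ be the Taylor polynomial of $V-V(y)$ at $y$, of degree $\bar r$, and write $\Phi_k(y)=\Phi_k(y,P_y)$. By (4),
$$|V-V(y)-P_y|\le\eta/4\quad\text{on }B(y,\ell_L).\tag{6}$$
Together, (4), (5) and (6) show that $(y,P_y)$ is admissible. Also, (5) gives $|\nabla V(y)\cdot v|\le\kappa|v|$ for all $v$. Hence $P_y\le\kappa\ell_0+C\ell_0^2\le\eta$ on $B(y,\ell_0)$, and
$$\Phi_0(y)=(2\ell_0)^m .\tag{7}$$

**Lemma 9.** *There is a constant $c_1\in(0,1]$ with the following property. Let $G$ be a cube of level $k<L$, let $1\le j\le m$, and let $\phi>0$. The points $y\in Y\cap G$ with*
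$$\Phi_k(y)\ge\phi,\qquad \Phi_{k+1}(y)<c_1M^{\theta j}\phi\tag{8}$$
*lie in at most $CM^{j-1}$ cubes of level $k+1$.*

*Proof.* Let $x_0$ be the lower corner of $G$, and let $P_0$ be the Taylor polynomial of $V$ at $x_0$, of degree $\bar r$. Give a jet $(y,P)$ the coordinates $(z,\pi)$ defined by
$$y=x_0+\sigma_kz,\qquad P(x)=\text{const}+P_0(x)+\sigma_k^r\sum_{1\le|\beta|\le\bar r}\pi_\beta\Big(\frac{x-x_0}{\sigma_k}\Big)^{\beta}.$$
Here $\beta$ is a multi-index of order $|\beta|$, and the constant is determined by $P(y)=0$. For $y\in Y\cap G$, Taylor's theorem gives $|\partial^\beta(P_y-V)(x_0)|\le C\sigma_k^{r-|\beta|}$ for these $\beta$. So $(y,P_y)$ has $|\pi|\le C_1$, for a constant $C_1$.

Let $E$ be the set of coordinates $(z,\pi)$, with $z\in[0,1]^m$ and $|\pi|\le C_1$, of *all* admissible jets satisfying the two inequalities in (8). Treat $x_0$, $P_0$, the scales, the levels and the two thresholds as free parameters. By (F1), $E$ then belongs to a definable family that depends only on $m$ and $r$. In particular, the constants below do not depend on $V$ or on $c_1$.

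Suppose that $\operatorname{vol}(E_J)\le M^{-m}$ for every set $J$ of at least $j$ of the $z$-coordinates. Apply Lemma 8, with all sides $1/M$, to the projection of $E$ on $z$. It meets at most $CM^{j-1}$ boxes, which is the assertion.

It therefore suffices to rule out the other case. In that case there are $i\ge j$ and a set $J^*$ of $i$ of the $z$-coordinates with
$$v:=\operatorname{vol}(E_{J^*})>M^{-m}.$$
Choose $J^*$ to maximize $v$ among sets of $i$ of the $z$-coordinates.

*Finding many nearly equal jets.* By (F4), there is a set $\Gamma\subset E$, again in a fixed definable family, that projects bijectively onto $E_{J^*}$. Put
$$\omega=\ell_{k+1}/(2\sigma_k)\le \ell_L/\sigma_L\le M^{-m}.$$
Apply Lemma 8 to $\Gamma$, with side $\omega$ in the $z$-coordinates and side $M^m\omega$ in the $\pi$-coordinates. The terms are bounded as follows.

- Terms with $|J|>i$ vanish by (F3).
- A term with $|J|=i$ and only $z$-coordinates is at most $v\omega^{-i}$, by the choice of $J^*$.
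- A term with $|J|=i$ and some $\pi$-coordinate is at most $CM^{-m}\omega^{-i}$.
- A term with $|J|<i$ is at most $C\omega^{1-i}\le CM^{-m}\omega^{-i}$.

So $\Gamma$ meets at most $Cv\omega^{-i}$ boxes. Since $\operatorname{vol}(\Gamma_{J^*})=v$, the part of $\Gamma$ in one of these boxes has a $J^*$-projection of volume at least $c\omega^i$.

In this part, choose a maximal collection $\mathcal J$ of jets whose base points are more than $2\ell_k$ apart. The projection is covered by $|\mathcal J|$ cubes of side $4\ell_k/\sigma_k$. Hence
$$|\mathcal J|\ge c\Big(\frac{\omega\sigma_k}{4\ell_k}\Big)^i=c\,(M^\theta/8)^i\ge c_4M^{\theta j}.$$

*Adding their volumes.* Fix $(y,P)\in\mathcal J$, and let $(y',P')\in\mathcal J$ be arbitrary. Since they lie in one box, $|y-y'|\le\ell_{k+1}/2$. Thus $B(y',\ell_k)\subset B(y,\ell_{k+1})$. On the larger ball we also have $|\nabla(P-P')|\le CM^m\omega\sigma_k^{r-1}$.

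Admissibility of $(y',P')$ gives $(P-P')(y)=-P'(y)\le\eta/2$. By (4),
$$P-P'\le\eta/2+CM^m\ell_{k+1}^2\sigma_k^{r-2}\le\eta\quad\text{on }B(y,\ell_{k+1}).$$
The set measured by $\Phi_k(y',P')$ is therefore contained in the set measured by $\Phi_{k+1}(y,P)$. These smaller sets are disjoint as $(y',P')$ ranges over $\mathcal J$, and each has volume at least $\phi$. Thus
$$\Phi_{k+1}(y,P)\ge c_4M^{\theta j}\phi .$$
With $c_1=\min(c_4,1)$, this contradicts the definition of $E$. ∎

*Proof of Theorem 4.* For $y\in Y$ and $k<L$, let $j_k(y)$ be the largest $j\in\{0,\dots,m\}$ such that
$$\Phi_{k+1}(y)\ge(c_1/2)M^{\theta j}\,\Phi_k(y).\tag{9}$$
The value $j=0$ always qualifies.

Within a cube of level $k$, the points with $j_k(y)=j$ lie in at most $C\log(1/h)M^j$ cubes of level $k+1$. For $j=m$ this is trivial. For $j<m$, divide the points into dyadic classes $\phi\le\Phi_k(y)<2\phi$. By (7) and $\Phi_k\le1$, there are at most $C\log(1/h)$ classes. Each satisfies (8) with $j+1$ in place of $j$, so Lemma 9 applies.

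Some sequence $(j_0,\dots,j_{L-1})$ is shared by a set $Y'\subset Y$ of at least $s/(m+1)^L$ points. Multiplying the preceding bounds over the levels gives
$$|Y'|\le\big(C\log(1/h)\big)^LM^{j_0+\dots+j_{L-1}}.$$
By (7) and (9), every $y\in Y'$ therefore satisfies
$$\Phi_L(y)\ge c\,M^{\theta(j_0+\dots+j_{L-1})}\ell_0^m\ge c\,s^\theta\,(\log(1/h))^{-L\theta}\,\ell_0^m .$$

The sets measured by $\Phi_L(y)$, $y\in Y'$, are disjoint on the torus. By (6), $V\le a+(L+2)\eta\le a+h^r$ on each of them. Summing, and using $1+\theta=r/2$, we obtain
$$\operatorname{vol}\{V\le a+h^r\}\ge c\,(\log(1/h))^{-L\theta}\,M^{-m(m+r)}\,(s\,\sigma_L^m)^{r/2}.$$
Since $\sigma_L\ge ch$, $M\le Ch^{-1/L}$ and $m(m+r)/L<\epsilon$, this proves (3). ∎
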